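# A SHORT PROOF THAT GRAM–SCHMIDT BREAKS GRADIENT STRUCTURE: TESTING THE QR DEFECT ON HORIZONTAL DIRECTIONS

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Gradient descent under an orthogonality constraint is often implemented with a QR factorization after each step. Anonymous (2026) showed that this method need not have a modified loss at first order in the step size, because the 1-form dual to its tangential defect is not closed. That proof differentiates the defect in exact arithmetic for two quadratic objectives, one on $\mathrm{St}(2,4)$ and one on $\mathrm{St}(3,6)$. We replace both computations with one application of the product rule. On suitable directions orthogonal to the current frame, the exterior derivative equals $-2\langle g_i,g_j\rangle$, where $g_i$ and $g_j$ are columns of the Riemannian gradient. This holds for every smooth objective on $\mathrm{St}(p,n)$ with $2\le p<n$. A modified loss therefore exists exactly when those columns are pairwise orthogonal everywhere, and the sum of two matrix entries is already a counterexample.

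## 1 INTRODUCTION

A common way to minimize a smooth function $f$ over matrices with orthonormal columns is to take a Riemannian gradient step and then apply Gram–Schmidt:

$$X_{k+1}=\mathrm{qf}\big(X_k-\eta\operatorname{grad}f(X_k)\big).\tag{1}$$

Backward error analysis asks whether such an iteration follows the gradient flow of a corrected loss. For Euclidean and geodesic steps it does, and the corrected loss is $f+\frac{\eta}{4}\|\operatorname{grad}f\|^2$ (Barrett & Dherin, 2021; Halmos & Hanin, 2025).

The QR step differs from the geodesic step by a tangential term of order $\eta^2$, called the defect. The main theorem of Anonymous (2026, Theorem 4) gives objectives on $\mathrm{St}(2,4)$ and $\mathrm{St}(3,6)$ for which the 1-form $\omega$ dual to the defect is not closed. For those objectives the defect is not a gradient, and (1) has no modified loss at order $\eta$.

The defect has the form $XK(X)$, with $K$ skew-symmetric and quadratic in the gradient. The labor in the original proof lies in differentiating $K$, which involves second derivatives of $f$ and the derivative of the tangent projection. However, the derivative of $K$ always appears multiplied on the left by $X$. It therefore drops out when we test against directions orthogonal to the columns of $X$, and only $K$ itself remains.

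**Contributions.**

1. **One Identity in Place of Two Computations.** We show that $d\omega(ue_i^\top,ue_j^\top)=-2\langle g_i,g_j\rangle$ for $i<j$ and any unit vector $u$ orthogonal to the frame (Theorem 3). The original theorem follows from a witness whose entries are all $0$ or $1$.

2. **An Exact Criterion.** The same identity determines which objectives have a modified loss, for all $2\le p<n$.

3. **A Self-Contained Argument.** We rederive the defect from a Cholesky factorization (Lemma 1) and prove its relation to modified losses (Lemma 2). No result of the original paper is assumed.

**Scope.** As in the original theorem, gradients refer to the metric induced by the Frobenius inner product. That theorem makes no claim for $p=n$. We treat this case separately in Section 5, and the main proof does not depend on it.

## 2 RELATED WORK

**The QR Defect.** The closest work is Anonymous (2026), which contains the only earlier proof of the theorem that we know. The formula in Lemma 1 is its Theorem 1, and its appendix also uses the standard identity (3) below. For $p=2$, its Equation (12) reduces to our identity on the directions we choose. It does not make that restriction, and its test directions have components along $X$, so the derivatives of $K$ must be evaluated.

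**Retractions and Cholesky Factors.** Absil et al. (2008) give the background on retractions. Analyzing the QR retraction through the Cholesky factor of $I+t^2V^\top V$ is a known device. Jiang et al. (2017, Lemma A.3) use it to obtain norm bounds, and Sato & Aihara (2019) compute retractions by Cholesky factorization.

**Geometry of the Stiefel Bundle.** For the projection of the Stiefel manifold onto the Grassmannian, the directions $XK$ are vertical and the directions $Z$ with $X^\top Z=0$ are horizontal. It is classical that the exterior derivative of a form annihilating the horizontal directions is governed, on those directions, by the curvature of the connection (Montgomery, 2002). Autenried & Markina (2013) study this horizontal distribution on Stiefel manifolds. Our identity is an instance of that principle, although its proof uses only matrix algebra.

## 3 PRELIMINARIES

Give $\mathrm{St}(p,n)=\{X\in\mathbb R^{n\times p}:X^\top X=I\}$ the metric $\langle A,B\rangle=\operatorname{tr}(A^\top B)$. Write $\operatorname{sym}(A)=\frac12(A+A^\top)$, let $\operatorname{up}(A)$ be the part of $A$ strictly above the diagonal, and let $e_i$ denote standard basis vectors of the appropriate length. A matrix $Z$ is tangent at $X$ when $\operatorname{sym}(X^\top Z)=0$, and the tangent projection is

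$$P_X(Z)=Z-X\operatorname{sym}(X^\top Z).$$

The QR retraction is $R_X(V)=\mathrm{qf}(X+V)$, where $\mathrm{qf}$ returns the orthonormal factor and the triangular factor has positive diagonal. We write $g=\operatorname{grad}f$, with columns $g_1,\dots,g_p$.

**Definition 1 (Defect).** The tangential defect, the defect field of $f$, and its dual 1-form are

$$\tau(X)[V,V]=P_X\Big(\tfrac{d^2}{dt^2}\big|_{t=0}R_X(tV)\Big),\qquad W(X)=\tau(X)[g,g],\qquad \omega_X(Z)=\langle W(X),Z\rangle.\tag{2}$$

In matrix entries, $\omega=\sum_{a,b}W_{ab}\,dX_{ab}$, so $d\omega=\sum_{a,b}dW_{ab}\wedge dX_{ab}$. Thus, for tangent $Y$ and $Z$,

$$d\omega(Y,Z)=\langle \mathrm D_YW,Z\rangle-\langle \mathrm D_ZW,Y\rangle,\tag{3}$$

where $\mathrm D$ is the entrywise directional derivative. If $W=\operatorname{grad}\varphi$, then $\omega=d\varphi$ and $d\omega=0$.

**Definition 2 (Modified Loss).** Let $h$ be a smooth function on an open set $\mathcal U\subseteq\mathrm{St}(p,n)$. We call $f+\eta h$ a *modified loss at order $\eta$* on $\mathcal U$ if, for each $X\in\mathcal U$, the solution of $\dot x=-\operatorname{grad}(f+\eta h)(x)$ with $x(0)=X$ satisfies

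$$x(\eta)=R_X(-\eta g)+\mathcal O(\eta^3).$$

## 4 THE DEFECT AND ITS EXTERIOR DERIVATIVE

All proofs are in Appendix A.

### 4.1 The Defect Is Vertical

**Lemma 1 (Defect Formula).** *If $V$ is tangent at $X$ and $S=V^\top V$, then $\tau(X)[V,V]=X\big(\operatorname{up}(S)^\top-\operatorname{up}(S)\big)$. In particular,*

$$W=XK,\qquad K^\top=-K,\qquad K_{ij}=-\langle g_i,g_j\rangle\quad(i<j).\tag{4}$$

### 4.2 Modified Losses Are Potentials for the Defect

**Lemma 2 (Matching Condition).** *The function $f+\eta h$ is a modified loss at order $\eta$ on $\mathcal U$ if and only if $W=\operatorname{grad}\big(\frac12\|g\|^2-2h\big)$ on $\mathcal U$.*

### 4.3 Non-Closedness of the Defect Form

**Theorem 3 (Failure of Gradient Structure).** *Let $2\le p<n$, and let $f$ be smooth on $\mathrm{St}(p,n)$.*

**(a)** *At any point $X$, for any unit vector $u$ with $X^\top u=0$ and any $1\le i<j\le p$,*

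$$d\omega_X(ue_i^\top,ue_j^\top)=-2\langle g_i,g_j\rangle.\tag{5}$$

**(b)** *On any open set $\mathcal U$, the following are equivalent:*

1. *iteration (1) has a modified loss at order $\eta$;*
2. *$W$ is a gradient field;*
3. *$\omega$ is closed;*
4. *the columns of $g$ are pairwise orthogonal at every point.*

**(c)** *For $f_*(X)=X_{n1}+X_{n2}$ and $X_0=[e_1,\dots,e_p]$,*

$$d\omega_{X_0}(e_ne_1^\top,e_ne_2^\top)=-2.$$

*Hence, for $f_*$, the form $\omega$ is not closed, $W$ is not a gradient, and no modified loss at order $\eta$ exists on any neighborhood of $X_0$.*

Part (c) with $(p,n)=(2,4)$ and $(3,6)$ is Theorem 4 of Anonymous (2026), including the existence of exact rational witnesses. Part (a) also applies to the two objectives used there. Their reported values of $\langle g_1,g_2\rangle$ are $11$ and $-4$, which give $d\omega=-22$ and $d\omega=8$ on our directions with no further calculation.

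The circulation statement of that paper follows too, including at $p=n-1$.

**Corollary 4 (Circulation).** *Let $2\le p<n$. If two distinct columns of $g(X)$ are not orthogonal, every neighborhood of $X$ contains a contractible loop $\gamma$ with $\oint_\gamma\omega\ne0$.*

## 5 DISCUSSION AND SCOPE

**Failure is generic.** Let $2\le p<n$ and fix any smooth $f$. For the objective $f+\varepsilon f_*$, the inner product of the first two gradient columns at $X_0$ is $\langle g_1+\varepsilon e_n,\,g_2+\varepsilon e_n\rangle$. This is a monic quadratic in $\varepsilon$, so it has at most two zeros. The objectives with no modified loss therefore contain a set that is open and dense in the $C^1$ topology on smooth functions.

**Some objectives are exceptional.** Suppose $p=2$ and $f$ depends only on the first column $x_1$. The projection formula makes $g_2$ a multiple of $x_1$, while tangency gives $g_1\perp x_1$. The defect then vanishes, so the conclusion of part (c) cannot extend to all nonconstant objectives.

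**The square case.** When $p=n$, no unit vector is orthogonal to the frame, and we do not claim the criterion in part (b). The same counterexample still works, by integration around a circle.

**Proposition 5 (Square Frames).** *For $p=n\ge3$ and $f=f_*$, the form $\omega$ is not closed, and there is no modified loss at order $\eta$ on $\mathrm{St}(n,n)$.*

The only remaining cases are $p=1$ and $p=n=2$. In both, $V^\top V$ is a scalar matrix for every tangent $V$, so the defect is zero. An objective without a modified loss thus exists precisely when $p\ge2$ and $n\ge3$.

## REPRODUCIBILITY STATEMENT

Every step in Appendix A can be checked by hand. No result relies on numerical or computer-algebra calculations.

## REFERENCES

P.-A. Absil, Robert Mahony, and Rodolphe Sepulchre. *Optimization Algorithms on Matrix Manifolds*. Princeton University Press, 2008.

Anonymous. Gram–Schmidt breaks the gradient structure of Riemannian gradient descent: First-order retractions on the Stiefel manifold. Under review for ICLR 2027, 2026.

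Christian Autenried and Irina Markina. Sub-Riemannian geometry of Stiefel manifolds. *arXiv:1305.6056*, 2013.

David G. T. Barrett and Benoit Dherin. Implicit gradient regularization. In *International Conference on Learning Representations (ICLR)*, 2021.

Peter Halmos and Boris Hanin. Implicit bias of the JKO scheme. *arXiv:2511.14827*, 2025.

Bo Jiang, Shiqian Ma, Anthony Man-Cho So, and Shuzhong Zhang. Vector transport-free SVRG with general retraction for Riemannian optimization: Complexity analysis and practical implementation. *arXiv:1705.09059*, 2017.

Richard Montgomery. *A Tour of Subriemannian Geometries, Their Geodesics and Applications*. American Mathematical Society, 2002.

Hiroyuki Sato and Kensuke Aihara. Cholesky QR-based retraction on the generalized Stiefel manifold. *Computational Optimization and Applications*, 72:293–308, 2019.

## A PROOFS

**Proof of Lemma 1 (Defect Formula).** Let $X+tV=Q(t)T(t)$ be the QR factorization. Tangency of $V$ gives $T^\top T=I+t^2S$. The Cholesky factor depends smoothly on a positive definite matrix, so $T=I+t^2C+\mathcal O(t^4)$, with $C$ upper triangular and $C+C^\top=S$. Therefore

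$$Q(t)=(X+tV)T^{-1}=X+tV-t^2XC+\mathcal O(t^3),$$

and $\tau(X)[V,V]=P_X(-2XC)=X(C^\top-C)$. The diagonal of $C$ cancels, and $\operatorname{up}(C)=\operatorname{up}(S)$. □

**Proof of Lemma 2 (Matching Condition).** Taylor expansion of the step and of the flow gives

$$R_X(-\eta g)=X-\eta g+\tfrac{\eta^2}{2}a+\mathcal O(\eta^3),\qquad x(\eta)=X-\eta g+\tfrac{\eta^2}{2}b+\mathcal O(\eta^3),$$

where $P_Xa=W$ and $b=\mathrm D_gg-2\operatorname{grad}h$. Both curves have orthonormal columns, and at order $\eta^2$ this says $\operatorname{sym}(X^\top a)=-g^\top g=\operatorname{sym}(X^\top b)$. Hence $a-b$ is tangent, so $a=b$ if and only if $W=P_Xb$. Finally, symmetry of the Riemannian Hessian gives

$$P_X(\mathrm D_gg)=\operatorname{Hess}f[g]=\operatorname{grad}\tfrac12\|g\|^2,$$

so $P_Xb=\operatorname{grad}\big(\frac12\|g\|^2-2h\big)$. □

**Proof of Theorem 3 (Failure of Gradient Structure).**

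(a) Put $Y=ue_i^\top$ and $Z=ue_j^\top$. Since $X^\top Y=X^\top Z=0$, both are tangent at $X$ and orthogonal to every matrix of the form $XA$. The product rule applied to $W=XK$ gives

$$\langle \mathrm D_YW,Z\rangle=\langle YK,Z\rangle+\langle X\,\mathrm D_YK,Z\rangle=\langle ue_i^\top K,\,ue_j^\top\rangle=K_{ij}.$$

Exchanging $Y$ and $Z$ gives $\langle \mathrm D_ZW,Y\rangle=K_{ji}=-K_{ij}$. By (3) and (4), $d\omega(Y,Z)=2K_{ij}=-2\langle g_i,g_j\rangle$.

(b) Lemma 2 gives $1\Rightarrow2$, and $2\Rightarrow3$ because exact forms are closed. Since $p<n$, a vector $u$ as in (a) exists at every point, so (5) gives $3\Rightarrow4$. If condition 4 holds, then $W=0$ by (4), and Lemma 2 gives condition 1 with $h=\frac14\|g\|^2$.

(c) The Euclidean gradient of $f_*$ is $B=e_n(e_1+e_2)^\top$. Since $X_0^\top e_n=0$, we have $g(X_0)=P_{X_0}B=B$, so $g_1=g_2=e_n$. Apply (a) with $u=e_n$, and then (b). □

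**Proof of Corollary 4 (Circulation).** By (5), there are tangent vectors $Y,Z$ with $d\omega_X(Y,Z)\ne0$. Choose a smooth disc through $X$ tangent to both. By continuity, $d\omega$ restricts to a nowhere vanishing 2-form on the disc once the disc is small enough. Its integral is then nonzero, and by Stokes' theorem it equals the circulation of $\omega$ around the boundary. □

**Proof of Proposition 5 (Square Frames).** Set $w=e_1+e_2$, $B=e_nw^\top$ and $J=e_2e_1^\top-e_1e_2^\top$. Consider the loop $X(\theta)=e^{\theta J}$ in $SO(n)$, for $0\le\theta\le2\pi$. Since $n\ge3$, we have $B^2=0$, and $X^\top B=B$ along the loop. Using $XX^\top=I$,

$$g=P_XB=\tfrac12X(B-B^\top),\qquad g^\top g=\tfrac14(B^\top B+BB^\top)=\tfrac14\big(ww^\top+2e_ne_n^\top\big).$$

Thus $\operatorname{up}(g^\top g)=\frac14e_1e_2^\top$, and Lemma 1 gives $W=\frac14XJ=\frac14X'(\theta)$. The circulation is $2\pi\cdot\frac14\|J\|^2=\pi$. The fundamental group of $SO(n)$ is $\mathbb Z/2$ for $n\ge3$, so the loop traversed twice is contractible and has circulation $2\pi$. A closed form integrates to zero on contractible loops, so $\omega$ is not closed. Lemma 2 then excludes a modified loss. □
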